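# Deep tanh Networks with Bounded Weights: Sharp Approximation Exponents for Smooth and for Rough Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance test of Fallahgoul, Franstianto and Lin uses tanh networks with $L$ hidden layers, growing width, and an $\ell_1$ bound $M$ at every node. We study how well these networks, with unlimited width, approximate the $s$-Hölder ball on $[-1,1]^d$ as $M$ grows and $d,L,s$ stay fixed. If $s>(d+1)/2-1/L$, which covers the smoothness assumed for the test, the worst-case error has exact order $(M^L\log M)^{-s}$. If $L\ge2$, $d\ge4$ and $s\le d/2-2+2/(L(d+1))$, it is $M^{-2s\beta/(d-2s)}$ up to logarithms, where $\beta=L-1/(d+1)$. A third lower bound shows that the latter formula fails for all larger $s$. The exponent between the two ranges remains open. For $L\ge2$, least squares with suitably growing $M$ attains the Hölder minimax rate in both ranges, in the second after clipping and up to logarithms. For fixed $M$ and $d\ge2$, we construct a smooth target for which the test rejects a true null with probability tending to one.

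## 1 Introduction

How large must the weights of a neural network be? In empirical asset pricing, networks are fitted to returns and then used to decide which predictors matter (Gu et al., 2020). Fallahgoul, Franstianto and Lin (2024) (henceforward, FFL) give this practice a formal test, extending Horel and Giesecke (2020) to multi-layer perceptrons (MLPs).

FFL's networks have fixed depth and growing width, and the weights entering each node have $\ell_1$ norm at most a constant, which we call $M$. Their Assumption 3.1 postulates that the approximating networks of Poggio et al. (2017) respect this bound. All their rates depend on the resulting approximation error. We therefore ask: *how small can that error be when the depth and $M$ are given and the width is free?* The answer limits every improvement of FFL's rates that keeps their network class.

### 1.1 Primary contributions

The paper makes three contributions. First, we find the exact order of the error under FFL's smoothness assumption. It is $(M^L\log M)^{-s}$, with or without their binary tree assumption.

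Second, we find the sharp exponent for rough targets when $L\ge2$ and $d\ge4$. Put
$$\beta=L-\frac1{d+1},\qquad s_0=\frac d2-2+\frac{2}{L(d+1)},\qquad s_1=\frac{d+1}2-\frac1L .$$
For $s\le s_0$, the usual product-of-norms argument gives a lower bound with $L+1$ in place of $\beta$. We strengthen it and construct networks that match it. Beyond $s_0$ a further obstruction appears: a hidden node can be steep, or it can oscillate often, but the product of the two is limited.

**Table 1: Worst-case error at unlimited width.** The first two rows assume $L\ge2$ and $d\ge4$ and hold up to logarithms. The last holds for all $d,L\ge1$ up to constants.

| Smoothness | Error |
|---|---|
| $s\le s_0$ | $M^{-2s\beta/(d-2s)}$ |
| $s_0<s\le s_1$ | between $M^{-s\min\{L,\,(2\beta+L)/(d+2-2s)\}}$ and $M^{-sL/2}$ |
| $s>s_1$ | $(M^L\log M)^{-s}$ |

We do not determine the exponent in the middle row, an interval of length less than $5/2$.

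Third, we draw the consequences for inference. In the two outer ranges and for $L\ge2$, tuning $M$ alone makes least squares rate optimal over the Hölder ball (for rough targets, after clipping and up to logarithms). If $M$ stays fixed and $d\ge2$, the fitted network can attribute the signal to an irrelevant predictor.

### 1.2 Literature review

#### 1.2.1 Contribution to network approximation

Networks with an $\ell_1$ bound at each node go back to Bartlett (1998). The closest approximation results concern ReLU networks whose product of layer norms is at most $K$. For deep networks, Jiao et al. (2023) prove the upper bound $K^{-s/(d+1)}$ and, for $s<d/2$, the lower bound $K^{-2s/(d-2s)}$. Yang and Zhou (2025) obtain optimal rates for one hidden layer. Huang et al. (2026) give upper bounds for compositional targets.

For smooth activations, Langer (2021), De Ryck et al. (2021) and Liu et al. (2026) give polynomial weight bounds that are sufficient. Liu et al. point out that they do not determine the best accuracy at a prescribed width and weight bound. Li et al. (2026) obtain sharp trade-offs between size and parameter magnitude for a specially designed activation. We know of no earlier matching bounds for tanh networks of unlimited width at a prescribed depth $L\ge2$.

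Several ingredients are borrowed. The lower bound for smooth targets is Bernstein's classical argument for analytic functions. The matching upper bound uses ridge decompositions, as in Petrushev (1998) and Candès (1999). Iterated tanh functions also produce sharp bumps in Grohs and Trödler (2026). Deriving approximation lower bounds from Rademacher complexity follows Jiao et al. (2023), and the entropy exponent of the first layer is that of Makovoz (1996). Lemma B.2 is a composition inequality of the type studied by Savaré (1996). The covering argument in Lemma B.3 adapts an idea of Srebro et al. (2010). The random signs in Lemma C.3 act as in the count sketch of Charikar et al. (2002).

#### 1.2.2 Contribution to network inference

Yang and Zhou (2024) show that norm constraints make shallow ReLU networks of unlimited width nearly minimax optimal for $s<(d+3)/2$. Theorem 3.2.1 gives such a result for tanh networks of every fixed depth $L\ge2$, with no logarithmic loss for smooth targets. Theorem 3.3.1 shows that FFL's Assumption 3.1 cannot be removed from their test.

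Section 2 describes the model and the networks. Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A to E, followed by the published results (T1) to (T7) that they use.

## 2 The setting

The constants $c,C>0$ depend only on $d,L,s$ unless stated otherwise. The symbol $\Lambda$ denotes a quantity of the form $C(\log M)^C$. All three may change from line to line. Unless $M$ is said to be fixed or arbitrary, it exceeds a constant depending on $d,L,s$.

### 2.1 Regression framework and target functions

Let $\mathcal X=[-1,1]^d$. We observe $n$ i.i.d. copies of $(X,Y)$ with
$$Y=f_\star(X)+\varepsilon .$$
The law $P$ of $X$ has a density on $\mathcal X$ that is bounded above and away from zero. The error is independent of $X$, has mean zero, and satisfies $|\varepsilon|\le1$.

Write $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathcal X$ whose derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $\alpha$-Hölder with constant one. FFL assume smoothness $s=\lfloor d/2\rfloor+2$. They also assume that $f_\star$ is a composition of bivariate functions along a binary tree, which is true of any function of one coordinate.

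### 2.2 The hypothesis test

The null hypothesis for predictor $j$ is $\zeta_j:=\mathbb E[(\partial_jf_\star(X))^2]=0$. Given a fitted network $\hat f_n$, the test statistic is
$$\hat\zeta_j=\frac1n\sum_{i=1}^n\big(\partial_j\hat f_n(X_i)\big)^2 .$$
FFL's limit theorem calls for rejection when $\hat\zeta_j$ exceeds a fixed quantile times the squared estimation rate. This threshold tends to zero.

### 2.3 Deep neural networks

Let $\mathcal U_0$ be the set of affine functions $\gamma_0+\sum_k\gamma_kx_k$ with $\sum_{k\ge0}|\gamma_k|\le M$. For $l\ge1$ define
$$\mathcal D_l=\{\tanh\circ\, u:u\in\mathcal U_{l-1}\},\qquad 
\mathcal U_l=\Big\{\gamma_0+\sum_{k=1}^H\gamma_k\nu_k:\ H\ge1,\ \nu_k\in\mathcal D_l,\ \sum_{k\ge0}|\gamma_k|\le M\Big\}.$$
Thus $\mathcal D_l$ contains the possible nodes of layer $l$, and $\mathcal U_L$ is the union over all widths of the MLPs with $L$ hidden layers. With norms taken under the uniform distribution on $\mathcal X$, put
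$$E_p(M)=\sup_{f\in\mathcal H^s}\ \inf_{g\in\mathcal U_L}\|f-g\|_{L^p},\qquad 1\le p\le\infty .$$

We count the bias in the $\ell_1$ norm. Suppose instead that the biases are free and the output is bounded by $M$. Clipping the hidden biases to $[-2M,2M]$ changes the network by $O(M^Le^{-2M})$ and gives a member of our class with bound $3M$. Hence the theorems of Subsection 3.1 hold under either convention.

## 3 Approximation and inference for bounded MLPs

### 3.1 Approximation error

The results of this subsection hold for every $p\in[1,\infty]$. We prove the lower bounds for $p=1$ and the upper bounds for $p=\infty$.

**Theorem 3.1.1. (Smooth Targets)** *Let $d,L\ge1$. For every $s>0$,*
$$E_p(M)\ge c\,(M^L\log M)^{-s},$$
*and a $C^\infty$ function of $x_1$ alone witnesses this bound. If $s>s_1$, then also*
$$E_p(M)\le C\,(M^L\log M)^{-s}.$$

Since $\lfloor d/2\rfloor+2>s_1$ and the witness is a binary tree function, this is the exact order on FFL's targets.

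For rougher targets there are two more obstructions. With $1/0=\infty$, define
$$\kappa=\min\Big\{L,\ \frac{2\beta}{(d-2s)_+},\ \frac{2\beta+L}{(d+2-2s)_+}\Big\}.\tag{1}$$

**Theorem 3.1.2. (Lower Bound)** *Let $L\ge2$, $d\ge1$ and $s>0$. Then $E_p(M)\ge M^{-s\kappa}/\Lambda$.*

**Theorem 3.1.3. (Rough Targets)** *Let $L\ge2$, $d\ge4$ and $s>0$. Then*
$$E_p(M)\le\Lambda\,M^{-s\min\{L/2,\ 2\beta/(d-2s)_+\}} .$$
*In particular, if $s\le s_0$, then $E_p(M)$ equals $M^{-2s\beta/(d-2s)}$ up to a factor $\Lambda$.*

For $s<d/2$, the third term of (1) is a weighted average of the second term and $L/2$. The second term equals $L/2$ exactly at $s_0$. It is therefore the minimum in (1) when $s\le s_0$, which gives the last assertion. For $s>s_0$ it exceeds $\kappa$, so the range $s\le s_0$ cannot be enlarged.

### 3.2 Estimation rate

Theorem 3.1.1 applies to every estimator with values in $\mathcal U_L$, however it is trained. An $L^2(P)$ error of order $n^{-a}$, uniformly over the binary tree functions in $\mathcal H^s$, requires
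$$M^L\log M\gtrsim n^{a/s}.\tag{2}$$
If $M$ is fixed, Lemma A.1 and Montel's theorem show that every uniform limit of networks is real analytic. FFL's approximation error can then vanish only for analytic targets.

Let $\hat f_n\in\mathcal U_L$ have mean squared residual within $1/n$ of the infimum. Let $\bar f_n$ be $\hat f_n$ clipped to $[-1,1]$.

**Theorem 3.2.1. (Least Squares at Unlimited Width)** *Let $L\ge2$. The following hold uniformly over $f_\star\in\mathcal H^s$.*

*(i) If $s>s_1$ and $M^L\log M\asymp n^{1/(2s+d)}$, then $\|\hat f_n-f_\star\|_{L^2(P)}=O_P(n^{-s/(2s+d)})$.*

*(ii) If $d\ge4$, $s\le s_0$ and $M^{2\beta}\asymp n^{(d-2s)/(2s+d)}$, then $\|\bar f_n-f_\star\|_{L^2(P)}=O_P(n^{-s/(2s+d)}\log^Cn)$.*

The rate in (i) is the classical minimax rate for $\mathcal H^s$ (Stone, 1982). By (2), no smaller order of $M$ attains it. We do not claim that this rate is optimal on the subclass of binary tree functions.

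### 3.3 Test statistics

**Theorem 3.3.1. (False Discovery)** *Fix $d\ge2$, $L\ge1$, $s>0$ and $M\ge2$. There are a $C^\infty$ target $f_\star\in\mathcal H^s$ depending only on $x_1$, and a smooth design density between $1/2$ and $3/2$ times the uniform density, with the following property. For any widths $H_n\in\{1,2,\dots,\infty\}$, let $\hat f_n$ minimize the mean squared residual to within $1/n$ over the members of $\mathcal U_L$ of width at most $H_n$. Then*
$$\liminf_{n\to\infty}\hat\zeta_2>0\quad\text{almost surely, although }\zeta_2=0 .$$

A test whose threshold tends to zero thus rejects this true null with probability tending to one. The example meets FFL's conditions on smoothness, tree structure, design and errors. It does not meet their Assumption 3.1.

## 4 Conclusion

The weight bound limits the accuracy of a tanh MLP at every width. We have found the exact order of this limit for $s>s_1$, and its exponent for $s\le s_0$ when $L\ge2$ and $d\ge4$. The bound must grow with the sample for uniform consistency, and keeping it fixed can invalidate the significance test.

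Two questions remain. The first is the exponent in the ranges left open here, in particular whether the third term of (1) is attained. The second is the smallest width at which the rates of Subsection 3.1 are reached.

## A Proof of Theorem 3.1.1

### A.1 Analyticity and the Lower Bound

Let $\mathcal P_N$ be the algebraic polynomials of degree less than $N$ in each variable.

**Lemma A.1.** *For any $M\ge1$, every $g\in\mathcal U_L$ is holomorphic and bounded by $M$ on the tube $\max_i|\operatorname{Im}z_i|\le\varrho:=(2M)^{-L}$. For each $A>0$ there is $C_A$ such that, for large $M$ and $N=\lceil C_AM^L\log M\rceil$, every such $g$ is within $M^{-A}$ of $\mathcal P_N$, uniformly on $\mathcal X$.*

*Proof.* If $|y|\le1/2$, then
$$|\tanh(x+iy)|^2=\frac{\sinh^2x+\sin^2y}{\sinh^2x+\cos^2y}\le1 .$$
Hence $|\tanh'|\le2$ on this strip, and $|\operatorname{Im}\tanh(x+iy)|\le2|y|$. By induction, $u\in\mathcal U_l$ satisfies $|\operatorname{Im}u|\le M(2M)^l\varrho\le1/2$ on the tube for $l<L$. This proves the first claim.

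The tube contains the product of the Bernstein ellipses of parameter $e^{\varrho/2}$. The Chebyshev coefficient of $g$ with multi-index $j$ is therefore at most $2^dMe^{-\varrho|j|_1/2}$ in absolute value. Truncating the series leaves an error of at most $CM\varrho^{-d}e^{-N\varrho/2}$. ∎

Take $A=(L+1)s$, the corresponding $N$, and $f(x)=cN^{-s}\sin(2\pi Nx_1)\in\mathcal H^s$. On a line parallel to the first axis, $f$ has $2N$ periods, while a member of $\mathcal P_N$ changes sign fewer than $N$ times. On at least $N$ periods the polynomial keeps one weak sign. On half of each such period, its distance from $f$ is at least $|f|$. Hence
$$\inf_{g\in\mathcal U_L}\|f-g\|_{L^1}\ge\tfrac14\|f\|_{L^1}-M^{-A}\ge cN^{-s}.$$

### A.2 Costs and Sharp Steps

A quantity is *negligible* if it is $O(M^{-A})$ for every $A$, uniformly over the functions and points under discussion. A function $F$ *has cost $K$ at level $l$* if the uniform distance on $\mathcal X$ from $F/K$ to $\operatorname{conv}\mathcal D_l$ is negligible.

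The set $\mathcal D_l$ is symmetric and contains zero. So costs may be increased, they scale with the absolute value of a constant factor, and they add under sums and integrals. A function of cost $M$ at level $l$ is at negligible distance from $\mathcal U_l$.

Fix a level $l\le L$, a gain $m$ and a slope $w$ with
$$\sqrt M/2\le m\le M,\qquad \log^2M\le w\le Mm^{l-1}/(4d).$$
Put $w_j=wm^{j-l}$ and
$$\Sigma_1(t)=\tanh(w_1t),\qquad \Sigma_{j+1}=\tanh(m\Sigma_j).$$
Then $\Sigma_j(\theta\cdot x-b)\in\mathcal D_j$ whenever $|\theta|_1+|b|\le4d$.

Since $\tanh y\ge\frac12\min(y,1)$ for $y\ge0$, induction gives $\Sigma_j(t)\ge2^{-j}\min(w_jt,1)$ for $t\ge0$. Inserting this in the last tanh gives
$$|\Sigma_j(t)-\operatorname{sign}t|\le2e^{-c\min(w_j|t|,\,m)}.\tag{A.1}$$
The errors $e_j=|\Sigma_j(t)-\tanh(w_jt)|$ satisfy $e_1=0$ and $e_{j+1}\le me_j+m|w_jt|^3/3$. Hence
$$|\Sigma_l(t)-\tanh(wt)|\le|wt|^3/m^2.\tag{A.2}$$

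With $h=1/\log M$, define the even, nonnegative functions
$$B(t)=\Sigma_l(t+h/w)-\Sigma_l(t-h/w),\qquad B^*(t)=B(t)\,1\{|wt|\le\log^2M\}.$$
The function $B^*$ vanishes outside $[-1,1]$. By (A.1), $B-B^*$ is negligible on $\mathbb R$.

Let $k_h(y)=\tanh(y+h)-\tanh(y-h)$. By (A.2), $B^*(\cdot/w)$ is within $\Lambda/M$ of $k_h$ in $L^1(\mathbb R)$. The Fourier transform of $k_h$ is $2\pi\sin(h\xi)/\sinh(\pi\xi/2)$, which is at least $he^{-2|\xi|}$ for $|\xi|\le1/h$. Therefore
$$\widehat{B^*}(r)\ge\frac h{2w}\,e^{-2|r|/w}\qquad\text{for }|r|\le\tfrac14w\log M.\tag{A.3}$$

### A.3 Ridge Decomposition and the Upper Bound

Let $\mathcal T_N$ be the real $2\pi$-periodic trigonometric polynomials of degree at most $N$ in each variable. For these, $\|\cdot\|_\infty$ is the supremum over the whole space. Put $C_1=8d^{3/2}$.

**Lemma A.2.** *If $T\in\mathcal T_N$, $\|T\|_\infty\le1$, $N\ge1$ and $C_1N\le\frac14M^l\log M$, then $T$ has cost $\Lambda e^{C_1N/M^l}N^{(d+1)/2}$ at level $l$.*

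*Proof.* Let $J=\lceil\log^2M\rceil$. The probability density proportional to $\prod_i(\sin x_i/x_i)^{2J}$ has negligible mass outside $\mathcal X$. Let $\chi$ be its convolution with the indicator of $[-2,2]^d$, and put $F=\chi T$. Then $F-T$ is negligible on $\mathcal X$, and $\|F\|_{L^2(\mathbb R^d)}\le2^d$. Moreover, $\hat F$ is supported in the ball of radius $R=\sqrt d\,(N+2J)$.

Take $m=M$ and $w=\min\{R,M^l/(4d)\}$. Then $2R/w\le4+C_1N/M^l$, so (A.3) holds on $[-R,R]$. For a unit vector $\theta$, define the real function $q_\theta$ by
$$\hat q_\theta(r)=\frac{\hat F(r\theta)\,|r|^{d-1}}{2(2\pi)^{d-1}\widehat{B^*}(r)}\,1\{|r|\le R\}.$$
Fourier inversion in polar coordinates gives, for $x\in\mathcal X$,
$$F(x)=\int_{S^{d-1}}\int_{|b|\le\sqrt d+1}q_\theta(b)\,B^*(\theta\cdot x-b)\,db\,d\theta .$$
Each function $B^*(\theta\cdot x-b)$ here has cost 2. By Cauchy–Schwarz, Plancherel and (A.3), the integral of $|q_\theta(b)|$ over this domain is at most
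$$C\Big(\int\|q_\theta\|_{L^2(\mathbb R)}^2\,d\theta\Big)^{1/2}\le C\,\frac wh\,e^{2R/w}R^{(d-1)/2}\|F\|_{L^2(\mathbb R^d)} .$$
Since $w\le R\le\Lambda N$, the lemma follows. ∎

Let $s>s_1$, and choose $\eta\in(0,1/4]$ with $\eta+L(\frac{d+1}2-s)_+<1$. Let $N$ be the largest power of two with $C_1N\le\eta M^L\log M$. Expand $f\in\mathcal H^s$ as $\sum_kT_k$, as in (T1). The partial sum over $2^k\le N$ is within $CN^{-s}$ of $f$. Its cost at level $L$ is
$$\Lambda M^\eta\sum_{2^k\le N}2^{k(\frac{d+1}2-s)}\le\Lambda M^{\eta+L(\frac{d+1}2-s)_+}\le M .$$
This proves the upper bound. ∎

## B Proof of Theorem 3.1.2

Put $\beta_l=l-1/(d+1)$. For $a\in\mathbb R^n$ and $S\subset\mathbb R^n$, define
$$|a|_n^2=\frac1n\sum_ia_i^2,\qquad G(S)=\frac1{\sqrt n}\,\mathbb E\sup_{a\in S}\sum_i\xi_ia_i ,$$
where the $\xi_i$ are independent standard normals. Let $\mathcal N_2(\epsilon,S)$ and $\mathcal N_\infty(\epsilon,S)$ be the covering numbers in $|\cdot|_n$ and in the maximum norm. We identify a function with its values at the points under discussion.

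### B.1 Step I: Complexity of the Values

**Lemma B.1.** *At any $n$ points of $\mathcal X$, we have $G(\mathcal U_l)\le CM^{\beta_l}$ for $2\le l\le L$. For $1\le l\le L$ and $0<\epsilon\le1$,*
$$\log\mathcal N_\infty(\epsilon,\mathcal U_l)\le CM^{2\beta_l}\epsilon^{-2}\log^2(2Mn/\epsilon).$$

*Proof.* Halfspaces cut $O(k^d)$ subsets from $k$ points. By (T3), their $\pm1$-valued indicators have covering numbers at most $C\epsilon^{-2d}$ in $|\cdot|_n$. Since
$$\tanh y=\tfrac12\int\operatorname{sign}(y-t)\operatorname{sech}^2t\,dt,$$
the class $\mathcal U_1/M$ lies in their closed convex hull. By (T4),
$$\log\mathcal N_2(\epsilon,\mathcal U_1)\le C(M/\epsilon)^{2\beta_1}.\tag{B.1}$$
The same bound holds for $\mathcal D_2$, which is bounded by one. As $\beta_1<1$, Dudley's inequality gives $G(\mathcal D_2)\le CM^{\beta_1}$. Convexity gives $G(\mathcal U_l)\le M(G(\mathcal D_l)+1)$, and contraction gives $G(\mathcal D_{l+1})\le G(\mathcal U_l)$. The first claim follows.

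Sudakov's inequality, or (B.1) when $l=1$, now gives $\log\mathcal N_2(\epsilon,\mathcal U_l)\le CM^{2\beta_l}\epsilon^{-2}$ at every point set. If $k$ points are shattered with margin $\epsilon$, the Varshamov–Gilbert bound gives $e^{ck}$ functions that are $c\epsilon$-separated in $|\cdot|_k$. Hence $k\le CM^{2\beta_l}\epsilon^{-2}$, and (T5) gives the second claim. ∎

### B.2 Step II: Energy Along a Line

**Lemma B.2.** *Let $\nu$ be the restriction of a member of $\mathcal D_l$ to a full line parallel to a coordinate axis. Then*
$$\int_{\mathbb R}(\nu')^2\le\int_{\mathbb R}|\nu''|\le(2M)^l .$$

*Proof.* By the chain rule and induction, $\nu'$ tends to zero at infinity. Integration by parts and $|\nu|\le1$ give the first inequality.

For $l=1$ we have $\nu(t)=\tanh(at+b)$ with $|a|\le M$, and $\int|\nu''|=2|a|$. Now let $u\in\mathcal U_l$ with $l\ge1$. The function $\Phi(y)=\int_0^y|\tanh''|$ is bounded by one, so
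$$\int|\tanh''(u)|\,(u')^2=-\int\Phi(u)\,u''\le\int|u''| .$$
Therefore $\int|(\tanh u)''|\le2\int|u''|\le2M(2M)^l$. ∎

### B.3 Step III: Complexity of the Increments

Let $N$ be an integer with $M^{2/(d+1)}\le N\le M^{L+1}$. Put $n=N^d$ and $\rho=\min\{1,M^{L/2}/N\}$. Fix $z\in Z=[1/8,3/8]^d$. For $k\in\{0,\dots,N-1\}^d$ define
$$x_k=(k+z)/N,\qquad(\Delta u)_k=u\big(x_k+e_1/(2N)\big)-u(x_k),$$
where $e_1$ is the first coordinate vector.

**Lemma B.3.** *If $L\ge2$, then $G(\Delta\mathcal U_l)\le\Lambda\rho M^{\beta_l}$ for $1\le l\le L$.*

*Proof.* The increments are taken over disjoint segments of length $1/(2N)$ on $N^{d-1}$ lines. By Cauchy–Schwarz and Lemma B.2, every $\nu\in\mathcal D_l$ satisfies
$$|\Delta\nu|_n\le\min\{2,(2M)^{l/2}/N\}\le C\rho.\tag{B.2}$$

A member of $\mathcal D_1$ is monotone on each line, so it also satisfies $|\Delta\nu|_n\le2N^{-1/2}$. Since $N\ge M^{2/(d+1)}$ and $L\ge2$, the set $\Delta\mathcal D_1$ has radius at most
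$$C\min\{N^{-1/2},M^{1/2}/N\}\le C\rho M^{-1/(d+1)}.$$
It is a Lipschitz image of a $(d+1)$-dimensional ball of radius $M$. Dudley's inequality gives $G(\Delta\mathcal D_1)\le\Lambda\rho M^{-1/(d+1)}$. As $G(\Delta\mathcal U_l)=MG(\Delta\mathcal D_l)$, the case $l=1$ follows.

Suppose the claim holds for some $l<L$, and let $1/n\le\epsilon\le1$. By Sudakov's inequality and Lemma B.1, we can partition $\mathcal U_l$ into at most $\exp(\Lambda M^{2\beta_l}/\epsilon^2)$ sets, within each of which
$$|\Delta u-\Delta v|_n\le\epsilon\rho,\qquad\max_k|u(x_k)-v(x_k)|\le\epsilon .$$

For real $a,b$, the function $D(t)=\tanh(b+t)-\tanh(a+t)$ satisfies $|D'|\le2|D|$, because $\tanh'=1-\tanh^2$. Thus $|D(t)-D(0)|\le7|t||D(0)|$ for $|t|\le1$. Take $a,b$ to be the values of $u$ at the ends of segment $k$, and $t=v(x_k)-u(x_k)$. For $u,v$ in the same set this gives
$$|(\Delta\tanh v)_k-(\Delta\tanh u)_k|\le|(\Delta v-\Delta u)_k|+7\epsilon\,|(\Delta\tanh u)_k| .$$
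By (B.2), the right side has $|\cdot|_n$ norm at most $C\epsilon\rho$. Hence
$$\log\mathcal N_2(C\epsilon\rho,\Delta\mathcal D_{l+1})\le\Lambda M^{2\beta_l}/\epsilon^2 .$$
Dudley's inequality and (B.2) give
$$G(\Delta\mathcal D_{l+1})\le C\rho\Big(n^{-1/2}+\Lambda M^{\beta_l}\int_{1/n}^1\frac{d\epsilon}\epsilon\Big)\le\Lambda\rho M^{\beta_l}.$$
Multiplying by $M$ completes the induction. ∎

### B.4 Step IV: The Hard Targets

Choose $\varphi\in C_c^\infty((0,1)^d)$ equal to zero on $Z$ and to one on $Z+e_1/2$. For signs $\sigma_k$ put
$$f_\sigma(x)=cN^{-s}\sum_k\sigma_k\varphi(Nx-k)\in\mathcal H^s .$$
Then $\sum_k\sigma_k(\Delta f_\sigma)_k=cN^{d-s}$ for every $z\in Z$. For any $g$, the average over $z\in Z$ of $\sum_k|(\Delta(f_\sigma-g))_k|$ is at most $CN^d\|f_\sigma-g\|_{L^1}$. Consequently
$$cN^{d-s}\le\frac1{|Z|}\int_Z\sup_{g\in\mathcal U_L}\sum_k\sigma_k(\Delta g)_k\,dz+CN^dE_1(M).$$
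Averaging over uniform signs and using Lemma B.3 and (T2), we obtain
$$E_1(M)\ge cN^{-s}-\Lambda M^\beta N^{-d/2}\min\{1,M^{L/2}/N\}.$$

If $\kappa<L$, take $N=\lceil M^\kappa\log^CM\rceil$. This is admissible because $\kappa\ge2/(d+1)$. For large $C$, definition (1) shows that the second term is at most half of the first. If $\kappa=L$, use Theorem 3.1.1. ∎

## C Proof of Theorem 3.1.3

### C.1 Step I: Functions of One Variable

**Lemma C.1.** *Let $\phi$ be a real univariate trigonometric polynomial of degree at most $M^{(l+1)/2}/\log^3M$, with $\|\phi\|_\infty\le1$. Then $\phi(x_i)$ has cost $\Lambda M$ at level $l$.*

*Proof.* In Subsection A.2, let $m$ be the largest odd integer not exceeding $\sqrt M$, and let $w=Mm^{l-1}/(4d)$. Write $t=x_i$. A *train of order $j$* is a function
$$\sum_{k=1}^{m^{j-1}}(-1)^{k-1}\Sigma_j(t-b_k),\qquad b_k\in[-3,3],\quad b_{k+1}-b_k\ge m^{1-j}.$$

We first show that a train of order $j\le l$ is at negligible distance from a single node in $\mathcal D_j$. This is clear for $j=1$. Given the $m^j$ positions of a train of order $j+1$, put
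$$u(t)=m\sum_k(-1)^{k-1}\Sigma_j(t-b_k).$$
Split the indices by their residue modulo $m$. Because $m$ is odd, each class gives a train of order $j$, up to sign. The total weight is $m^2\le M$, so $u$ is at negligible distance from $\mathcal U_j$.

Given $t$, let $b_k$ be a nearest position. Every other position $b$ satisfies $w_j|t-b|\ge m/(8d)$. By (A.1), its step can be replaced by $\operatorname{sign}(t-b)$ with negligible error. These terms cancel, since the number of positions is odd:
$$\sum_{r<k}(-1)^{r-1}-\sum_{r>k}(-1)^{r-1}=0 .$$
So $\tanh u(t)$ differs negligibly from $(-1)^{k-1}\Sigma_{j+1}(t-b_k)$. By the same cancellation, so does the train of order $j+1$. This proves the claim.

Next, the probability density $B^*/\int B^*$ is supported on $|t|\le(\log^2M)/w$, and $w\ge cM^{(l+1)/2}$. By Bernstein's inequality, convolution with it differs from the identity by at most $1/2$ in supremum operator norm on the polynomials of the stated degree. A Neumann series and (A.3) give $\phi=q*B^*$ with $\|q\|_\infty\le\bar q:=4w/h$. For $|t|\le1$, only the values of $q$ on $[-2,2]$ matter.

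Put $p=m^{l-1}$ and divide $[-2,2]$ into $2p$ equal intervals. Let $I_1,\dots,I_p$ be the odd-numbered ones. Draw $b_k$ uniformly from $I_k$, and then a sign $\sigma_k$ with conditional mean $q(b_k)/\bar q$. Then
$$\int_{\bigcup I_k}q(b)B^*(t-b)\,db=\frac{2\bar q}p\,\mathbb E\sum_k\sigma_kB^*(t-b_k).$$
With $B$ in place of $B^*$, the last sum is the difference of the two trains of order $l$ with positions $b_k\mp(-1)^{k-1}\sigma_kh/w$. It therefore has cost 2. The even-numbered intervals are treated in the same way. The total cost is $8\bar q/p\le8M\log M$. ∎

### C.2 Step II: Products

**Lemma C.2.** *If $u_0,\dots,u_d$ are bounded by one on $\mathcal X$ and have cost $\Lambda M$ at level $l$, then $\prod_iu_i$ has cost $\Lambda$ at level $l+1$.*

*Proof.* After dividing each factor by $\Lambda$, we may assume that its cost is $M$. By polarization, the product is a fixed linear combination of powers $v^{d+1}$ with $v=\frac1{2(d+1)}\sum_i\pm u_i$. Each such $v$ is bounded by $1/2$ and has cost $M/2$.

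Convolution with $k_1(y)=\tanh(y+1)-\tanh(y-1)$ acts triangularly on polynomials, with diagonal entries 4. Hence
$$y^{d+1}=\int q(b)\,k_1(y-b)\,db$$
for a fixed polynomial $q$. For $|y|\le1/2$, restricting the integral to $|b|\le\log^2M$ causes a negligible error. For these $b$, the function $\tanh(v-b\pm1)$ is at negligible distance from $\mathcal D_{l+1}$. The integral of $|q|$ over this range is at most $\Lambda$. ∎

### C.3 Step III: Induction over the Layers

We write a function as an average of products. Each product has univariate factors of high degree and one multivariate factor of lower degree, and the preceding layer can compute all of them.

**Lemma C.3.** *Let $d\ge4$, $2\le l\le L$ and $1\le N\le M^{l/2}/\log^4M$. Every $T\in\mathcal T_N$ with $\|T\|_\infty\le1$ has cost*
$$\Lambda\big(1+N^{d/2}M^{-\beta_{l-1}}\big)$$
*at level $l$.*

*Proof.* Put $Q_l=\lfloor M^{2\beta_l/d}\rfloor$. Let $(*_l)$ be the statement that every member of $\mathcal T_{Q_l}$ bounded by one has cost $\Lambda M$ at level $l$.

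Since $Q_1\le M^{2/(d+1)}$, Lemma A.2 gives $(*_1)$. Since $d\ge4$ and $\beta_l<l$, we have $Q_l\le M^{l/2}/\log^4M$. So the present lemma at level $l$ gives $(*_l)$. It remains to deduce the lemma at level $l$ from $(*_{l-1})$.

Let $Q=\min\{N,Q_{l-1}\}$, and define
$$D_j(t)=\frac1{2j+1}\sum_{|r|\le j}e^{irt},\qquad W(x)=\prod_{i=1}^dD_Q(x_i).$$
Let $t_j=2\pi j/(4N+1)$ for $0\le j\le4N$, and let $y_k=(t_{k_1},\dots,t_{k_d})$. For fixed $x$, the function $y\mapsto T(y)W(x-y)$ belongs to $\mathcal T_{2N}$. Interpolating it on this grid and setting $y=x$ gives
$$T(x)=\sum_kT(y_k)\,W(x-y_k)\prod_iD_{2N}(x_i-t_{k_i}).$$

Take independent uniform signs $\sigma_{ij}$, and put
$$\phi_i(t)=\sum_j\sigma_{ij}D_{2N}(t-t_j),\qquad A(x)=\sum_kT(y_k)\,W(x-y_k)\prod_i\sigma_{ik_i}.$$
The products of signs are orthonormal, so
$$T(x)=\mathbb E\Big[A(x)\prod_i\phi_i(x_i)\Big].\tag{C.1}$$

By (T1), $\|\phi_i\|_\infty\le\Lambda$, and Lemma C.1 applies to $\phi_i/\Lambda$ at level $l-1$. Since $A\in\mathcal T_Q$, statement $(*_{l-1})$ applies to $A/\|A\|_\infty$ whenever $A\ne0$. By Lemma C.2 and (C.1), $T$ has cost $\Lambda\,\mathbb E\|A\|_\infty$ at level $l$.

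The grid integrates $W^2$ exactly, so
$$\mathbb EA(x)^2\le\sum_kW(x-y_k)^2=\Big(\frac{4N+1}{2Q+1}\Big)^d .$$
By (T1), $\|A\|_\infty\le\Lambda\max_k|A(y_k)|$, and there are at most $M^C$ grid points. Bound the maximum by the $\ell_p$ norm with $p=\log M$ and apply (T6). This gives
$$\mathbb E\|A\|_\infty\le\Lambda(N/Q)^{d/2}\le\Lambda\big(1+N^{d/2}M^{-\beta_{l-1}}\big).\qquad∎$$

To finish, let $\kappa'=\min\{L/2,\,2\beta/(d-2s)_+\}$. Let $N$ be the largest power of two not exceeding $M^{\kappa'}/\log^{C_2}M$, where $C_2\ge4$. Expand $f\in\mathcal H^s$ as in (T1). By Lemma C.3, the partial sum over $2^k\le N$ has cost
$$\Lambda\big(1+N^{(d/2-s)_+}M^{1-\beta}\big)$$
at level $L$. This is at most $M$ when $C_2$ is large. The approximation error is $CN^{-s}\le\Lambda M^{-s\kappa'}$. ∎

## D Proof of Theorem 3.2.1

Here constants may also depend on the bounds for the design density and on the constants in the choice of $M$. Choose $g_0\in\mathcal U_L$ with $\|g_0-f_\star\|_\infty\le2E_\infty(M)$.

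**(i)** By Lemma A.1, there is $N\asymp n^{1/(2s+d)}$ such that $\hat f_n-g_0=p+e$, with $p\in\mathcal P_N$ and $\|e\|_\infty\le2/n$. Theorem 3.1.1 gives $\|g_0-f_\star\|_\infty\le CN^{-s}$.

Let $\Pi$ be the orthogonal projection onto the values of $\mathcal P_N$ at the design points. Comparing the residuals of $\hat f_n$ and $g_0$ gives
$$|p|_n^2\le C\big(N^{-s}+|\Pi\varepsilon|_n\big)|p|_n+C/n .$$
Since $\mathbb E|\Pi\varepsilon|_n^2\le N^d/n\asymp N^{-2s}$, we obtain $|p|_n=O_P(N^{-s})$.

Expansion in Legendre polynomials gives $\|p\|_\infty^2\le CN^{2d}\|p\|^2_{L^2(P)}$ on $\mathcal P_N$. As $s>s_1\ge d/2$, we have $N^{2d}\log n=o(n)$. By (T7), $\|p\|_{L^2(P)}^2\le2|p|_n^2$ with probability tending to one. This proves (i).

**(ii)** Comparing residuals gives
$$|\bar f_n-f_\star|_n^2\le|\hat f_n-f_\star|_n^2\le4E_\infty(M)^2+\frac4n\sup_{g\in\mathcal U_L}\Big|\sum_i\varepsilon_ig(X_i)\Big|+\frac1n .$$
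By symmetrization, contraction and Lemma B.1, the middle term has expectation at most $CM^\beta/\sqrt n$.

For a clipped network $\bar g$, the quantity $(\bar g-f_\star)^2$ is a 4-Lipschitz function of the value of $g$. The same tools therefore give
$$\mathbb E\sup_{g\in\mathcal U_L}\Big(\|\bar g-f_\star\|_{L^2(P)}^2-|\bar g-f_\star|_n^2\Big)\le CM^\beta/\sqrt n .$$
For the stated $M$, we have $M^\beta/\sqrt n\asymp n^{-2s/(2s+d)}$. Theorem 3.1.3 gives $E_\infty(M)^2\le\Lambda n^{-2s/(2s+d)}$. ∎

## E Proof of Theorem 3.3.1

Here constants may depend on the fixed $M$. By Lemma A.1 and Cauchy's estimates, the derivatives of each order are bounded uniformly over $\mathcal U_L$.

Fix a nonzero $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$. Let $U$ be the uniform law on $\mathcal X$. For $N$ to be chosen, put
$$\psi(x)=\chi(x_1)\sin(Nx_1),\qquad\eta=cN^{-s},\qquad f_\star=\eta\psi,\qquad\frac{dP}{dU}=1+\tfrac12x_2\psi .$$
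The number $v=\mathbb E_U\psi^2$ stays bounded away from zero as $N\to\infty$. The risk of $g\in\mathcal U_L$, minus that of the zero function, is
$$R(g)=\mathbb E_Pg^2-2\eta\,\mathbb E_U[\psi g]-\eta\,\mathbb E_U[x_2\psi^2g].$$

Repeated integration by parts in $x_1$ gives $|\mathbb E_U[\psi g]|\le CN^{-s-1}$. One integration by parts in $x_2$ gives
$$|\mathbb E_U[x_2\psi^2g]|=\tfrac12\big|\mathbb E_U[(1-x_2^2)\psi^2\,\partial_2g]\big|\le\|\partial_2g\|_{L^2(P)} .$$
Hence
$$R(g)\ge-C\eta^2/N-\eta\,\|\partial_2g\|_{L^2(P)}.\tag{E.1}$$

Let $g_0$ be the width-one network that applies tanh $L$ times to $\eta vx_2/2$. Then $g_0=\eta vx_2/2+O(\eta^3)$, and direct integration gives
$$R(g_0)=-\eta^2v^2/12+O(\eta^4).$$
Fix $N$ so large that $R(g_0)+C\eta^2/N\le-\eta^2v^2/24$.

The class $\mathcal U_L$ is totally bounded in $C^1(\mathcal X)$. The strong law therefore holds uniformly for the squared residuals and for $(\partial_2g)^2$. The first gives $R(\hat f_n)\le R(g_0)+o(1)$ almost surely. Together with (E.1), the second gives $\liminf\hat\zeta_2\ge(\eta v^2/24)^2$. ∎

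## Additional Theorems

**(T1) Trigonometric approximation** (Stein, 1970, Chapter VI; Timan, 1963). By extension and Jackson's theorem, every $f\in\mathcal H^s$ equals $\sum_{k\ge0}T_k$ on $\mathcal X$, with $T_k\in\mathcal T_{2^k}$ and $\|T_k\|_\infty\le C2^{-ks}$. A univariate trigonometric polynomial of degree $N$ satisfies $\|\phi'\|_\infty\le N\|\phi\|_\infty$. Interpolation at $2N+1$ equispaced points has Lebesgue constant at most $C\log(2N)$.

**(T2) Gaussian and Rademacher averages** (Ledoux and Talagrand, 1991). Let $S\subset\{a:|a|_n\le r\}$, $\epsilon>0$ and $0\le\epsilon_0\le r$. The inequalities of Sudakov and Dudley state that
$$c\,\epsilon\sqrt{\log\mathcal N_2(\epsilon,S)}\le G(S)\le C\epsilon_0\sqrt n+C\int_{\epsilon_0}^r\sqrt{\log\mathcal N_2(t,S)}\,dt .$$
The analogue of $G(S)$ with uniform signs is at most $\sqrt{\pi/2}\,G(S)$. Neither average increases under coordinatewise 1-Lipschitz maps. The expected supremum of a centered empirical process is at most twice that of its version with random signs.

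**(T3) Packing lemma** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose a set system on $n$ points has at most $C_0k^d$ traces on any $k\ge1$ points. Then a subfamily whose pairwise symmetric differences exceed $\delta n$, with $0<\delta\le1$, has at most $C\delta^{-d}$ members, where $C=C(C_0,d)$.

**(T4) Convex hulls** (van der Vaart and Wellner, 1996, Theorem 2.6.9). If $S\subset[-1,1]^n$ and $\mathcal N_2(\epsilon,S)\le C_0\epsilon^{-V}$ for $0<\epsilon<1$, then $\log\mathcal N_2(\epsilon,\overline{\operatorname{conv}}\,S)\le C\epsilon^{-2V/(V+2)}$, where $C=C(C_0,V)$.

**(T5) Fat-shattering** (Anthony and Bartlett, 1999, Theorem 12.8). Suppose a class with values in $[-M,M]$ shatters at most $k$ points with margin $\epsilon/4$, where $0<\epsilon\le1\le M$. Then, at any $n$ points, $\log\mathcal N_\infty(\epsilon)\le C(1+k)\log^2(2Mn/\epsilon)$.

**(T6) Hypercontractivity** (Bonami, 1970). A polynomial $A$ of degree $d$ in independent uniform signs satisfies $(\mathbb E|A|^p)^{1/p}\le(p-1)^{d/2}(\mathbb EA^2)^{1/2}$ for $p\ge2$.

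**(T7) Empirical norms** (Cohen et al., 2013, Theorem 1). Suppose $\|p\|_\infty^2\le K\|p\|_{L^2(P)}^2$ on a space of dimension $D$. With probability at least $1-2De^{-cn/K}$, every $p$ in the space satisfies $\|p\|_{L^2(P)}^2\le2|p|_n^2$.
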